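# Global Optimality in Predicted-Flow Control Away from Ties and Value Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract**—Predicted-flow control barrier functions keep a control plan safe while a convex program improves it. However, the underlying problem is nonconvex, so the plan can stop improving before it is optimal. This article identifies the cause of this failure for smooth control-affine systems with a compact convex input set, hard state constraints, and a running cost that is convex in the input. A *tie* occurs if the set of globally optimal plans is not convex. Suppose that the optimal cost is continuous along the predicted flow of a safe plan, and that no small linear perturbation of the cost creates a tie on that flow. We show that the plan's global optimality gap is then bounded in terms of its local stationarity error. If the perturbed optimal costs are continuous along all safe flows, then the criterion is exact: all stationary plans of all slightly perturbed problems are globally optimal if and only if none of these problems has a tie. Away from ties and value jumps, and under a uniform constraint qualification, a sequence of convex programs with safe iterates reaches the global optimal cost at rate $O(1/j)$, with no explicit dependence on the state dimension. A corresponding time-averaged bound holds for the FlowBarrier controller with suitable gains and bounded multipliers. Finally, if there are no state constraints and the running cost is strongly convex in the input, then uniqueness of the optimal plan from every initial state is enough to obtain the $O(1/j)$ rate.

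**Index Terms**—Optimal control, control barrier functions, nonconvex optimization, constrained control.

## I. INTRODUCTION

A robot that moves among obstacles must improve its motion plan online without giving up safety. Control barrier functions (CBFs) enforce safety with a quadratic program, but they consider only the current state [3]. Model predictive control optimizes over a horizon, but it generally requires solving a nonconvex problem [4]. Safari and Hoagg [1] connect these approaches with predicted-flow CBFs. Their controller, FlowBarrier, treats the plan and a planning-time shift as dynamic states, and updates them with one convex program that is always feasible.

The objective posed in [1] is to optimize a finite-horizon cost subject to safety. Since that problem is nonconvex, it is replaced by the problem of making the cost decrease. Neither [1] nor its sequel [2] bounds the resulting distance from the optimal cost.

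Other local methods have a similar limitation. Real-time predictive controllers can track a regular minimizer if they are initialized near it [5], [6]. Under structural conditions, stationary plans are stabilizing, although they need not be optimal [7].

Existing global results need additional structure. The maximum principle is sufficient under convexity [8]. Policy gradient methods have no suboptimal stationary points under conditions on the policy-improvement step [9]. In discrete time and without state constraints, local minimizers of the planning problem correspond to local minimizers in dynamic programming [10]. The closest work is that of Byrnes and Frankowska [11] and Caroff and Frankowska [12]. For problems without state constraints, they relate uniqueness of optimal trajectories to smoothness of the value function and the absence of crossing characteristics. These results are qualitative. Moreover, uniqueness does not make the maximum principle sufficient once a state constraint is present (Example 2).

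This article gives a criterion that allows hard state constraints. The *tie distance* of an initial condition is the size of the smallest linear perturbation of the cost that makes the set of globally optimal plans nonconvex. A safe plan is *$\epsilon$-clear* if, along its predicted flow, the tie distance is at least $\epsilon$ and the optimal cost is continuous. For smooth control-affine systems with a compact convex input set and a running cost that is convex in the input, we prove the following.

1. The global optimality gap of an $\epsilon$-clear plan is bounded in terms of its stationarity error (Theorem 1).
2. If the perturbed optimal costs are continuous along safe flows, then absence of ties is necessary and sufficient for absence of suboptimal stationary plans, where both properties are required under all small perturbations (Theorem 2).
3. If its iterates are $\epsilon$-clear and satisfy a uniform constraint qualification, then a safe sequence of convex programs reaches gap $\delta$ in $O(\epsilon^{-4}+\delta^{-1})$ steps (Theorem 3).
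4. With suitable gains and bounded multipliers, FlowBarrier is nearly globally optimal on average over the times at which its plan is $\epsilon$-clear (Theorem 4).
5. If the running cost is strongly convex in the input, then perturbations can be avoided in 2 cases: there are no state constraints and optimal plans are unique (Theorem 5), or optimal flows are Lipschitz in the initial state (Theorem 6).

The tie condition concerns only global minimizers, whereas the conclusion concerns every stationary plan. No such implication holds in static optimization, as a double well with unequal depths shows. Here it follows from 2 ideas. First, absence of ties makes a problem behave like a convex one near its optimum. This is a local form of a duality argument from the theory of Chebyshev sets [13]. Second, advancing the planning time shrinks the optimality gap of the remaining plan continuously to zero, so every plan has a nearly optimal tail. This step uses the planning-time shift of [1] as a continuation parameter. It resembles the classical argument that a geodesic minimizes until it meets the cut locus.

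Section II proves the local result, and Section III states the problem. Section IV presents the criterion. Sections V and VI apply it to iterative replanning and to FlowBarrier. Section VII treats the cases that need no perturbations, and Section VIII gives 2 counterexamples.

## II. TILTED MINIMIZATION

Let $\mathcal H$ be a separable real Hilbert space. Let $\mathcal S\subset\mathcal H$ be nonempty and weakly compact with diameter at most $D$, and let $J\colon\mathcal S\to\mathbb R$ be weakly lower semicontinuous. Neither $\mathcal S$ nor $J$ is assumed to be convex. As in [14], a linear perturbation $a\in\mathcal H$ of the cost is called a *tilt*. The set

$$\mathcal O_a\triangleq\operatorname*{argmin}_{v\in\mathcal S}\,[J(v)+\langle a,v\rangle]$$

is nonempty and weakly compact.

The following lemma shows that if $\mathcal O_a$ is convex for small $a$, then a nearly optimal point admits the same descent estimate as in a convex problem.

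**Lemma 1.** Let $u\in\mathcal S$, $e\triangleq J(u)-\min_{\mathcal S}J$, and $K>0$. Assume $\mathcal O_a$ is convex whenever $\|a\|\le2\sqrt{Ke}$. Then, there exists $\bar v\in\mathcal S$ such that for all $s\in[0,1]$,

$$J(\bar v)+K\|\bar v-u\|^2\le J(u)-se+s^2KD^2.\tag{1}$$

*Proof.* Define

$$\Gamma(a)\triangleq\min_{v\in\mathcal S}\,[J(v)+\langle a,v-u\rangle]-\frac{\|a\|^2}{4K}.$$

This function is continuous and concave, and $\Gamma(a)\le J(u)-\|a\|^2/(4K)$. Hence, it has a maximizer $\bar a$. Since $\Gamma(\bar a)\ge\Gamma(0)=J(u)-e$, it follows that $\|\bar a\|\le2\sqrt{Ke}$. Thus, $\mathcal O_{\bar a}$ is closed and convex.

We claim that $\bar v\triangleq u+\bar a/(2K)$ is in $\mathcal O_{\bar a}$. If not, then there exists $b\in\mathcal H$ such that $\langle b,v-\bar v\rangle\ge1$ for all $v\in\mathcal O_{\bar a}$. For each positive integer $j$, let $v_j\in\mathcal O_{\bar a+b/j}$. Since $v_j$ minimizes $J+\langle\bar a,\cdot\rangle$ to within $\|b\|D/j$, a subsequence converges weakly to some $v\in\mathcal O_{\bar a}$. Moreover,

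$$0\ge j\,[\Gamma(\bar a+b/j)-\Gamma(\bar a)]\ge\langle b,v_j-\bar v\rangle-\frac{\|b\|^2}{4Kj}.$$

The limit yields $\langle b,v-\bar v\rangle\le0$, which is a contradiction.

Since $\bar v\in\mathcal O_{\bar a}$, it follows that $\Gamma(\bar a)=J(\bar v)+K\|\bar v-u\|^2$. Let $u_*\in\mathcal O_0$. Bounding the minimum in $\Gamma(\bar a)$ by a convex combination of its values at $u$ and $u_*$ gives

$$\Gamma(\bar a)\le J(u)-se+s\langle\bar a,u_*-u\rangle-\frac{\|\bar a\|^2}{4K}\le J(u)-se+s^2KD^2.\qquad\blacksquare$$

## III. PROBLEM FORMULATION

Consider

$$\dot x=F(x,u)\triangleq f(x)+g(x)u,\tag{2}$$

where $x\in\mathbb R^n$, $u\in\mathcal U$, and $\mathcal U\subset\mathbb R^m$ is nonempty, compact, and convex. The safe set is $\mathcal C_{\rm s}\triangleq\{x:h_{\rm s}(x)\ge0\}$, and the backup set is $\mathcal C_{\rm b}\triangleq\{x:h_{\rm b}(x)\ge0\}$. The running cost is $R$, the terminal cost is $W$, and the horizon is $T>0$. Euclidean and induced norms are denoted by $|\cdot|$. The following assumption holds throughout.

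**Assumption 1.** There exists $\ell\ge1$ such that $|u|\le\ell$ on $\mathcal U$, and on $\mathbb R^n\times\mathcal U$, each of $F,R,W,h_{\rm s},h_{\rm b}$ is bounded by $\ell$ and has a derivative that is bounded by $\ell$ and $\ell$-Lipschitz. For all $x$, $R(x,\cdot)$ is convex on $\mathcal U$.

If the data are twice continuously differentiable and $\mathcal C_{\rm s}$ is compact, then these bounds can be arranged by modifying the data outside a neighborhood of $\mathcal C_{\rm s}$. No relative degree is assumed.

### A. SAFE PLANS

Let $\gamma\in[0,T]$ be the planning-time shift. A *plan* is a measurable function $u\colon[\gamma,T]\to\mathcal U$. We extend functions on $[\gamma,T]$ by zero and use the inner product and norm of $\mathcal H\triangleq L^2([0,T],\mathbb R^m)$. Any 2 plans are within distance $D\triangleq2\ell\sqrt T$.

The *predicted flow* $\varphi_u$ from $(\gamma,x)$ is the solution to (2) on $[\gamma,T]$ with $\varphi_u(\gamma)=x$. The constraints are indexed by $\mathcal I\triangleq[\gamma,T]\cup\{{\rm b}\}$, where ${\rm b}$ is an isolated extra index:

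$$c_\tau(u)\triangleq h_{\rm s}(\varphi_u(\tau)),\qquad c_{\rm b}(u)\triangleq h_{\rm b}(\varphi_u(T)).$$

A plan is *safe* if $c_i(u)\ge0$ for all $i\in\mathcal I$. The set of safe plans is $\mathcal S(\gamma,x)$. For $a\in\mathcal H$, define

$$J(u)\triangleq W(\varphi_u(T))+\int_\gamma^TR(\varphi_u,u)\,{\rm d}\tau,\qquad J_a(u)\triangleq J(u)+\langle a,u\rangle.$$

Let $V_a(\gamma,x)$ and $\mathcal O_a(\gamma,x)$ be the minimum and the set of minimizers of $J_a$ on $\mathcal S(\gamma,x)$, where $V_a=\infty$ if there is no safe plan. We write $V\triangleq V_0$. The *optimality gap* of a safe plan is $J(u)-V(\gamma,x)$, which is at most $B\triangleq2\ell(1+T)$.

Since $F$ is affine in $u$, weak convergence of plans and convergence of initial conditions imply uniform convergence of flows. Together with convexity of $R(x,\cdot)$, this gives the standard facts that $\mathcal S(\gamma,x)$ is weakly compact, $J$ is weakly lower semicontinuous, and $V_a$ is lower semicontinuous.

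Gradients with respect to the plan are obtained by linearizing (2). Gronwall's inequality provides $L\ge1$, depending only on $\ell$ and $T$, such that for $\psi=J$ or $\psi=c_i$ and all plans $u,v$,

$$\|\nabla\psi(u)\|\le L,\qquad|\psi(v)-\psi(u)-\langle\nabla\psi(u),v-u\rangle|\le L\|v-u\|^2.\tag{3}$$

### B. STATIONARY PLANS

For a safe plan $u$ and $K>0$, define

$$P_K(u)\triangleq J(u)-\min_{v\in\mathcal S(\gamma,x)}\,[J(v)+K\|v-u\|^2].\tag{4}$$

This quantity measures the improvement available near $u$. It is nonnegative and nonincreasing in $K$.

**Definition 1.** A safe plan $u$ is *stationary* for $J_a$ if it minimizes $J_a+K\|\cdot-u\|^2$ on $\mathcal S(\gamma,x)$ for some $K>0$.

Since $J_a$ is bounded, every local minimizer is stationary.

Stationarity can also be measured with the maximum principle. A *multiplier* is a finite nonnegative Borel measure $\mu$ on $\mathcal I$. Its mass is $|\mu|$, and $\mu_{\rm b}\triangleq\mu(\{{\rm b}\})$. Let $H(x,u,p)\triangleq R(x,u)+p^\top F(x,u)$, write $\varphi=\varphi_u$, and let the adjoint $p$ satisfy

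$$p(\tau)=\nabla W(\varphi(T))-\mu_{\rm b}\nabla h_{\rm b}(\varphi(T))+\int_\tau^T\nabla_xH(\varphi,u,p)\,{\rm d}s-\int_{[\tau,T]}\nabla h_{\rm s}(\varphi)\,{\rm d}\mu.\tag{5}$$

Define the convex function $H_\tau(v)\triangleq H(\varphi(\tau),v,p(\tau))$ and the Lagrangian $\mathcal L_\mu\triangleq J-\int c_i\,{\rm d}\mu$. The usual adjoint formula is $\nabla\mathcal L_\mu(u)(\tau)=\nabla H_\tau(u(\tau))$. The *Pontryagin residual* of a safe plan is

$$G(u,\mu)\triangleq\int_{\mathcal I}c_i(u)\,{\rm d}\mu+\int_\gamma^T\Big[H_\tau(u(\tau))-\min_{\mathcal U}H_\tau\Big]{\rm d}\tau.\tag{6}$$

Thus, $G(u,\mu)=0$ if and only if $(u,\mu)$ satisfies the maximum principle in normal form.

From here on, $C$ denotes a positive constant that can change from line to line. It depends only on $\ell$, $T$, and the bound $M$ on the mass of the multiplier. In particular, it has no explicit dependence on $n$ or $m$.

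The following lemma, which is proved in the appendix, compares the 2 measures of stationarity.

**Lemma 2.** For each $M\ge0$, there exists $K$, depending only on $\ell,T,M$, such that $P_K(u)\le G(u,\mu)$ for every safe plan $u$ and every multiplier with $|\mu|\le M$.

Hence, every safe plan that satisfies the normal maximum principle is stationary. Local methods can make $P_K$ or $G$ small, which leads to the following problem.

**Problem 1.** Determine when a small stationarity error implies a small optimality gap, and bound the gap attained by safe local replanning.

## IV. TIES AND GLOBAL OPTIMALITY

**Definition 2.** The cost $J_a$ has a *tie* at $(\gamma,x)$ if $\mathcal O_a(\gamma,x)$ is not convex. The *tie distance* is

$$\rho(\gamma,x)\triangleq\inf\{\|a\|:J_a\text{ has a tie at }(\gamma,x)\}\in[0,\infty].$$

A unique optimal plan is not a tie. Exactly 2 optimal plans, such as one on each side of an obstacle, form a tie. For a convex problem, $\rho=\infty$.

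**Definition 3.** Let $\epsilon>0$. A plan $u\in\mathcal S(\gamma,x)$ is *$\epsilon$-clear* if the following hold:

(C1) For all $\tau\in[\gamma,T]$, $\rho(\tau,\varphi_u(\tau))\ge\epsilon$.

(C2) The function $\tau\mapsto V(\tau,\varphi_u(\tau))$ is continuous on $[\gamma,T]$.

Both conditions involve only initial conditions on the predicted flow of $u$. Ties and jumps are allowed elsewhere.

### A. A GLOBAL ERROR BOUND

The following theorem is the main result.

**Theorem 1.** Let $u\in\mathcal S(\gamma,x)$ be $\epsilon$-clear, and let $K\ge\epsilon/D$. Then,

$$\min\Big\{J(u)-V(\gamma,x),\ \frac{\epsilon^2}{4K}\Big\}\le2D\sqrt{K\,P_K(u)}.\tag{7}$$

In particular, an $\epsilon$-clear plan that is stationary for $J$ is globally optimal.

*Proof.* For $\tau\in[\gamma,T]$, the restriction of $u$ to $[\tau,T]$ is a safe plan from $(\tau,\varphi_u(\tau))$. Its optimality gap is

$$E(\tau)\triangleq W(\varphi_u(T))+\int_\tau^TR(\varphi_u,u)\,{\rm d}s-V(\tau,\varphi_u(\tau)).$$

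It follows from (C2) that $E$ is continuous. In addition, $E(\gamma)=J(u)-V(\gamma,x)$ and $E(T)=0$.

Assume the left side of (7) is positive, and let $e>0$ be any smaller number. Then, there exists $\tau\in(\gamma,T)$ such that $E(\tau)=e$. Since $2\sqrt{Ke}<\epsilon$, (C1) implies that Lemma 1 applies to $\mathcal S(\tau,\varphi_u(\tau))$ and the restriction of $u$. Let $\bar v$ be the resulting plan. Let $s\triangleq e/(2KD^2)$, which is less than 1 because $e<\epsilon^2/(4K)\le KD^2/4$.

Let $v$ equal $u$ on $[\gamma,\tau)$ and $\bar v$ on $[\tau,T]$. This plan is safe from $(\gamma,x)$. Since $v$ and $u$ agree before $\tau$, (1) implies that

$$J(v)+K\|v-u\|^2\le J(u)-\frac{e^2}{4KD^2}.$$

Thus, $e\le2D\sqrt{KP_K(u)}$. Letting $e$ increase to the left side of (7) completes the proof. $\blacksquare$

Combining Theorem 1 with Lemma 2 shows that the maximum principle is a stable sufficient condition for $\epsilon$-clear plans.

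**Corollary 1.** Let $\epsilon\in(0,1]$, let $u\in\mathcal S(\gamma,x)$ be $\epsilon$-clear, and let $|\mu|\le M$. Then,

$$J(u)-V(\gamma,x)\le C\epsilon^{-2}\sqrt{G(u,\mu)}.\tag{8}$$

*Proof.* Increase the constant $K$ of Lemma 2 so that $K\ge1/D$ and $4KB\ge1$. Since the gap is at most $B$, the left side of (7) is at least $\epsilon^2/(4KB)$ times the gap. Now use $P_K(u)\le G(u,\mu)$. $\blacksquare$

### B. NECESSITY

The next theorem adds the converse: every tie produces a suboptimal stationary plan after an arbitrarily small tilt.

**Theorem 2.** Let $\epsilon>0$, and consider the following statements:

*(a)* For all $(\gamma,x)$ and all $\|a\|<\epsilon$, $J_a$ has no tie at $(\gamma,x)$.

*(b)* For all $(\gamma,x)$ and all $\|a\|<\epsilon$, every stationary plan for $J_a$ is in $\mathcal O_a(\gamma,x)$.

Then, *(b)* implies *(a)*. If for all $\|a\|<\epsilon$, $V_a$ is continuous along the predicted flow of every safe plan, then *(a)* and *(b)* are equivalent.

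*Proof.* Assume *(b)*. Let $\|a\|<\epsilon$, let $v_1,v_2\in\mathcal O_a(\gamma,x)$, and let $\bar v$ be a convex combination of $v_1$ and $v_2$. Choose $\delta>0$ such that $\|a\|+2\delta D<\epsilon$. Let $u$ minimize $J_a+\delta\|\cdot-\bar v\|^2$ on $\mathcal S(\gamma,x)$, and define $a'\triangleq a+2\delta(u-\bar v)$. Since

$$\|v-\bar v\|^2=\|u-\bar v\|^2+2\langle u-\bar v,v-u\rangle+\|v-u\|^2,$$

the plan $u$ also minimizes $J_{a'}+\delta\|\cdot-u\|^2$. Thus, $u$ is stationary for $J_{a'}$. Since $\|a'\|<\epsilon$, *(b)* implies that for $i=1,2$,

$$J_a(u)\le J_a(v_i)+2\delta\langle u-\bar v,v_i-u\rangle.$$

Taking the convex combination that defines $\bar v$ yields $J_a(u)\le V_a(\gamma,x)-2\delta\|u-\bar v\|^2$. Hence, $\bar v=u\in\mathcal O_a(\gamma,x)$, which gives *(a)*.

Next, assume *(a)* and continuity. Let $u$ be stationary for $J_a$, where $\|a\|<\epsilon$. No further tilt of norm less than $\epsilon-\|a\|$ creates a tie. Thus, the proof of Theorem 1 applies with $J_a$, $V_a$, and $\epsilon-\|a\|$ in place of $J$, $V$, and $\epsilon$. The right side of (7) is zero for large $K$, which gives *(b)*. $\blacksquare$

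### C. A SUFFICIENT CONDITION FOR POSITIVE TIE DISTANCE

Condition (C1) follows from the type of assumptions used in local sensitivity analysis [16]. We call $\mu$ a *KKT multiplier* of a safe plan $u$ for $J_a$ if $\int c_i(u)\,{\rm d}\mu=0$ and $\langle\nabla\mathcal L_\mu(u)+a,v-u\rangle\ge0$ for all plans $v$. The appendix proves the following result.

**Proposition 1.** Assume the data are twice continuously differentiable and $R(x,u)=R_0(x)+u^\top Qu$, where $Q$ is positive definite. Let $\mathcal K$ be a compact set of initial conditions such that the restriction of $V$ to $\mathcal K$ is finite and continuous. Assume the following:

*(a)* There exist $M,\epsilon_0>0$ such that for all $(\gamma,x)\in\mathcal K$ and $\|a\|<\epsilon_0$, every plan in $\mathcal O_a(\gamma,x)$ has a KKT multiplier for $J_a$ of mass at most $M$.

*(b)* For all $(\gamma,x)\in\mathcal K$ with $\gamma<T$, the optimal plan $u_*$ is unique. For each of its KKT multipliers $\mu$, $\mathcal L_\mu''(u_*)(w,w)>0$ for all nonzero $w\in L^2([\gamma,T],\mathbb R^m)$ such that $\langle\nabla c_i(u_*),w\rangle=0$ for $\mu$-almost all $i$.

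Then, there exists $\epsilon>0$ such that every safe plan whose graph $\{(\tau,\varphi_u(\tau))\}$ lies in $\mathcal K$ is $\epsilon$-clear.

Thus, second-order conditions at the global minimizers exclude suboptimal stationary plans in $\mathcal K$, including those far from any minimizer.

## V. SAFE REPLANNING WITH CONVEX PROGRAMS

This section fixes $(\gamma,x)$ with $\gamma<T$ and applies the moving-balls step of [15] to the plan. For a safe plan $u$, define

$$\hat J(v)\triangleq\langle\nabla J(u),v-u\rangle+L\|v-u\|^2,$$

$$\hat c_i(v)\triangleq c_i(u)+\langle\nabla c_i(u),v-u\rangle-L\|v-u\|^2,$$

and

$$u^+\triangleq\operatorname*{argmin}\{\hat J(v):v\text{ is a plan, and }\hat c_i(v)\ge0\text{ for all }i\in\mathcal I\}.\tag{9}$$

This program is strongly convex, and $v=u$ is feasible. Hence, $u^+$ exists and is unique. It follows from (3) that $u^+$ is safe and $J(u^+)\le J(u)+\hat J(u^+)\le J(u)$.

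We say that $u$ has *margin* $\kappa>0$ if some plan $v^\circ$ satisfies $\hat c_i(v^\circ)\ge\kappa$ for all $i\in\mathcal I$. This is a quantitative Mangasarian–Fromovitz constraint qualification.

The following theorem bounds the number of programs needed to approach the global optimum.

**Theorem 3.** Let $u_0$ be safe, and let $u_{j+1}=u_j^+$. Assume every $u_j$ is $\epsilon$-clear and has margin $\kappa$. Define

$$K\triangleq\max\Big\{2L+\frac{2L^2(D+D^2)}\kappa,\ \frac\epsilon D\Big\},\qquad j_0\triangleq\Big\lceil\frac{64K^3D^2B}{\epsilon^4}\Big\rceil.$$

Then, for all $j\ge1$,

$$J(u_{j_0+j})-V(\gamma,x)\le\frac{4KD^2}j.\tag{10}$$

*Proof.* Let $u$ be an iterate, let $v$ be safe, and let $r\triangleq\|v-u\|$. It follows from (3) that

$$\hat c_i(v)\ge-2Lr^2,\qquad\hat J(v)\le J(v)-J(u)+2Lr^2.$$

Let $s\triangleq2Lr^2/(\kappa+2Lr^2)$ and $w\triangleq(1-s)v+sv^\circ$. Since $\hat c_i$ is concave, $w$ is feasible for (9). Since $\hat J$ is convex and $\hat J(v^\circ)-\hat J(v)\le L(D+D^2)$,

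$$J(u^+)-J(u)\le\hat J(w)\le J(v)-J(u)+Kr^2.$$

Minimizing over $v$ yields $J(u^+)\le J(u)-P_K(u)$.

Let $e_j$ be the gap of $u_j$, and let $e_*\triangleq\epsilon^2/(4K)$. Theorem 1 implies that

$$e_{j+1}\le e_j-\frac{\min\{e_j,e_*\}^2}{4KD^2}.$$

While $e_j>e_*$, the gap decreases by at least $\epsilon^4/(64K^3D^2)$ per step. Since $e_0\le B$, it follows that $e_{j_0}\le e_*$. For $j\ge j_0$, either $e_{j+1}=0$ or $1/e_{j+1}\ge1/e_j+1/(4KD^2)$. Summing gives (10). $\blacksquare$

The tie distance affects only the transient $j_0$ once $\epsilon\le2LD$. After the transient, (10) is the usual rate of a gradient method on a smooth convex problem.

**Remark 1.** Every stationary plan is a fixed point of (9). Otherwise, the segment from $u$ to $u^+$ would be safe and $\langle\nabla J(u),u^+-u\rangle<0$. The same holds for a tilted cost. Thus, the suboptimal stationary plans produced by ties stop the iteration.

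**Remark 2.** If an optimal plan from $(\gamma,x)$ has positive margin, then $V$ is continuous at $(\gamma,x)$. Indeed, moving that plan slightly toward $v^\circ$ gives nearly optimal plans with all constraints strictly positive. These remain safe under small changes of $(\gamma,x)$, so $V$ is upper semicontinuous there. Hence, value jumps occur only where the constraint qualification fails at every optimal plan.

## VI. SAFE OPTIMAL FLOW CONTROL

This section considers the controller of [1], in which the plan has finitely many parameters and the state moves while the plan is improved. The plan is

$$u_{\rm p}(\tau;\theta)=\sum_{j=1}^N\theta_j\beta_j(\tau),$$

and the admissible parameter set is $\Theta\triangleq\{\theta\in\mathbb R^{Nm}:k(\theta)\ge0\}$.

**Assumption 2.** The functions $\beta_j$ are continuous, nonnegative, and linearly independent on $[0,T]$. They sum to one, and each vanishes outside an interval of length $\Delta$. The function $k$ is concave and continuously differentiable, and $\Theta\subseteq\mathcal U^N$. For each $\vartheta\in\mathcal U^N$, there exists $\theta'\in\Theta$ with $\max_j|\theta'_j-\vartheta_j|\le\Delta$.

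If $\mathcal U$ is a polytope with nonempty interior, then the degree-one B-splines and a sufficiently sharp soft minimum from [1] satisfy Assumption 2 with $\Delta=2T/(N-1)$.

Let $\bar x\triangleq(x,\theta,\gamma)$, and let $\bar J(\bar x)$ be the cost of $u_{\rm p}(\cdot;\theta)$ from $(\gamma,x)$. Let $\bar\Psi$ be the set of $\bar x$ such that $\theta\in\Theta$ and this plan is safe. In this section, $c_i$, $\nabla c_i$, and $\nabla J$ are evaluated at this plan. Let $\mathcal A\subseteq\mathcal I$ consist of ${\rm b}$ and the minimizers of $\tau\mapsto c_\tau$.

For $\gamma<T$, the closed loop of [1] is

$$\dot x=F(x,\hat u),\qquad\dot\theta=\omega,\qquad\dot\gamma=z,\tag{11}$$

where $(\hat u,\omega,z)\in\mathcal U\times\mathbb R^{Nm}\times\mathcal Z$ solves

$$\begin{aligned}\min\quad&\frac{\partial\bar J}{\partial x}g(x)\hat u+\frac{\partial\bar J}{\partial\gamma}z+\langle\nabla J,w\rangle+\frac{\|w\|^2}{2\eta}+q(\hat u,z)\\ \text{subject to}\quad&\langle\nabla c_i,w\rangle+d_i+\eta c_i\ge0\quad\text{for all }i\in\mathcal A,\\&k'(\theta)\omega+\eta k(\theta)\ge0,\qquad z+\alpha_\gamma(\gamma)\ge0.\end{aligned}\tag{12}$$

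Here, $w\triangleq u_{\rm p}(\cdot;\omega)$ on $[0,T]$, and $\mathcal Z$ is a closed interval that contains 1. The function $q$ is the quadratic penalty on $(\hat u,z)$ from [1], and $\alpha_\gamma$ is an extended class-$\mathcal K$ function. The drift terms are

$$d_\gamma\triangleq h_{\rm s}'(x)F(x,\hat u),\qquad d_i\triangleq\frac{\partial c_i}{\partial x}F(x,\hat u)+\frac{\partial c_i}{\partial\gamma}z\quad\text{for }i\ne\gamma.$$

In the notation of [1], (12) is the safe optimal flow control with $\alpha_{\rm m}(s)=\alpha_{\rm b}(s)=\alpha_\theta(s)=\eta s$ and $\omega^\top Q_\omega\omega=\|w\|^2/(2\eta)$. It is feasible on $\bar\Psi$ for $\gamma<T$ [1, Theorem 3]. If $|z|\le\ell$, then $d_i$, $\partial\bar J/\partial x$, and $\partial\bar J/\partial\gamma$ are bounded in terms of $\ell$ and $T$.

We say that (12) has a *multiplier of mass at most $M$* if the KKT conditions in $\omega$ hold at its solution for some $\zeta\ge0$ and some $\mu$ supported on $\mathcal A$ with $|\mu|\le M$. These conditions are

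$$\langle\nabla\mathcal L_\mu+w/\eta,\ u_{\rm p}(\cdot;\tilde\omega)\rangle=\zeta k'(\theta)\tilde\omega\quad\text{for all }\tilde\omega\in\mathbb R^{Nm},\tag{13}$$

$$\int[\langle\nabla c_i,w\rangle+d_i+\eta c_i]\,{\rm d}\mu=0,\qquad\zeta\,[k'(\theta)\omega+\eta k(\theta)]=0.\tag{14}$$

The next theorem compares the running plan with the best measurable safe plan for the current state and remaining horizon.

**Theorem 4.** Let Assumption 2 hold, and let $\eta\ge1$ and $\epsilon\in(0,1]$. Let $\bar x\colon[t_1,t_2]\to\bar\Psi$ be an absolutely continuous solution to (11) and (12) with $\gamma(t)<T$. Assume that for almost all $t$, $|z(t)|\le\ell$ and (12) has a multiplier of mass at most $M$. Let $\mathcal N\subseteq[t_1,t_2]$ be a measurable set of times at which the plan is $\epsilon$-clear. Then,

$$\frac1{t_2-t_1}\int_{\mathcal N}[\bar J(\bar x(t))-V(\gamma(t),x(t))]\,{\rm d}t\le\frac C{\epsilon^2}\left[\sqrt\Delta+\Big(\frac1\eta+\frac1{\eta(t_2-t_1)}\Big)^{1/4}\right].\tag{15}$$

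*Proof.* Fix a time at which (11), (13), and (14) hold and $|z|\le\ell$. Write $u=u_{\rm p}(\cdot;\theta)$, and define

$$\mathcal E\triangleq\frac{\|w\|^2}{\eta^2}+\int c_i\,{\rm d}\mu+\zeta k(\theta)\ge0.$$

First, we relate $\mathcal E$ to the decrease of $\bar J$. Setting $\tilde\omega=\omega$ in (13) and using (14) yields $\langle\nabla J,w\rangle=-\eta\mathcal E-\int d_i\,{\rm d}\mu$. Hence,

$$\frac{{\rm d}\bar J}{{\rm d}t}\le-\eta\mathcal E+C.\tag{16}$$

The same identity and (3) give $\mathcal E\le L\sqrt{\mathcal E}+C$, which implies that $\mathcal E\le C$.

Next, we approximate the minimizer of the Hamiltonian by an admissible plan. For each $j$ such that $\beta_j$ is not identically zero on $[\gamma,T]$, choose $\tau_j\in[\gamma,T]$ with $\beta_j(\tau_j)>0$, and let $\vartheta_j$ minimize $H_{\tau_j}$ on $\mathcal U$. For the other $j$, let $\vartheta_j=\theta_j$. It follows from (2) and (5) that for $v\in\mathcal U$ and $|s-\tau|\le\Delta$,

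$$|H_s(v)-H_\tau(v)|\le o(\tau)\triangleq C\big[\Delta+\mu([\tau-\Delta,\tau+\Delta]\cap[\gamma,T])\big].$$

Thus, $\beta_j(\tau)>0$ implies that $H_\tau(\vartheta_j)\le\min_{\mathcal U}H_\tau+2o(\tau)$. By convexity, the same bound holds for $H_\tau(u_{\rm p}(\tau;\vartheta))$. Fubini's theorem gives $\int_\gamma^To\,{\rm d}\tau\le C\Delta$. Let $\theta'\in\Theta$ be given by Assumption 2, and let $u'\triangleq u_{\rm p}(\cdot;\theta')$. Since $H_\tau$ is $C$-Lipschitz,

$$\int_\gamma^T\Big[H_\tau(u')-\min_{\mathcal U}H_\tau\Big]{\rm d}\tau\le C\Delta.\tag{17}$$

Since $k$ is concave and $k(\theta')\ge0$, it follows that $k'(\theta)(\theta-\theta')\le k(\theta)$. Thus, convexity of $H_\tau$ and (13) with $\tilde\omega=\theta-\theta'$ imply that

$$\int_\gamma^T[H_\tau(u)-H_\tau(u')]\,{\rm d}\tau\le\langle\nabla\mathcal L_\mu,u-u'\rangle\le\frac{D\|w\|}\eta+\zeta k(\theta).\tag{18}$$

Together, (6), (17), (18), and $\mathcal E\le C$ yield $G(u,\mu)\le C(\sqrt{\mathcal E}+\Delta)$. If the time is in $\mathcal N$, then Corollary 1 implies that

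$$\bar J-V\le C\epsilon^{-2}\big(\mathcal E^{1/4}+\sqrt\Delta\big).\tag{19}$$

Finally, (16) bounds $\mathcal E$ almost everywhere by the nonnegative integrable function $(C-{\rm d}\bar J/{\rm d}t)/\eta$. Its mean on $[t_1,t_2]$ is at most $[C+B/(t_2-t_1)]/\eta$. Integrating (19) over $\mathcal N$ and applying Jensen's inequality gives (15). $\blacksquare$

If $\rho\ge\epsilon$ everywhere and $V$ is continuous along safe flows, then we can take $\mathcal N=[t_1,t_2]$. In this case, Theorem 4 shows that the convex program (12) solves the nonconvex problem posed in [1, Problem 1] on average, with an error that vanishes as $\eta\to\infty$ and $\Delta\to0$ for fixed $M$.

## VII. CONDITIONS THAT DO NOT USE TILTS

In this section, $R(x,\cdot)$ is $\sigma$-strongly convex on $\mathcal U$, where $\sigma\in(0,1]$. The constant $C$ may also depend on $\sigma$.

### A. UNIQUE OPTIMAL PLANS

Without state constraints, uniqueness alone gives a rate whose constant depends only on bounds for the data. The first step of the proof is in the spirit of [11], [12].

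**Theorem 5.** Assume $R(x,\cdot)$ is $\sigma$-strongly convex and $\mathcal C_{\rm s}=\mathcal C_{\rm b}=\mathbb R^n$. Assume that for all $x\in\mathbb R^n$, the optimal plan from $(0,x)$ is unique. Then, for every $(\gamma,x)$ and every plan $u$,

$$J(u)-V(\gamma,x)\le C\sqrt{G(u,0)}.\tag{20}$$

Furthermore, from every initial plan, the iteration (9) with the constraints $\hat c_i\ge0$ omitted satisfies $J(u_j)-V(\gamma,x)\le C/j$ for all $j\ge1$.

*Proof.* Let $\chi(x,p)$ be the minimizer of $H(x,\cdot,p)$ on $\mathcal U$. Strong convexity implies that $\chi$ is Lipschitz for bounded $p$. Consider

$$\dot X=F(X,\chi(X,Y)),\qquad\dot Y=-\nabla_xH(X,\chi(X,Y),Y),\qquad Y(T)=\nabla W(X(T)).\tag{21}$$

Gronwall's inequality gives $|Y|\le C$. Thus, each terminal point $X(T)$ determines a unique solution on $[0,T]$. By the maximum principle, every optimal flow is the first component of such a solution.

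Let $\Phi(x)$ be the terminal point of the optimal flow from $(0,x)$. Since there are no state constraints, $V(\gamma,\cdot)$ is $C$-Lipschitz. Hence, if $x_j\to x$, then every weak limit of the optimal plans from $(0,x_j)$ is optimal from $(0,x)$. Uniqueness implies that $\Phi$ is continuous.

For $y\in\mathbb R^n$, the map $x\mapsto x-\Phi(x)+y$ takes the closed ball of radius $\ell T$ about $y$ into itself. Brouwer's theorem implies that $\Phi$ is onto. Consequently, every solution to (21) is optimal on $[0,T]$, and thus on every $[\gamma,T]$.

Let $u$ be any plan, with flow $\varphi$ and adjoint $p$, and write $G=G(u,0)$ and $v=\chi(\varphi,p)$. Strong convexity gives $\frac\sigma2\|u-v\|^2\le G$. Let $(X,Y)$ solve (21) with $X(T)=\varphi(T)$. Applying Gronwall's inequality backward from $T$ yields

$$\sup_{[\gamma,T]}\big(|X-\varphi|+|Y-p|\big)\le C\sqrt G.$$

Hence, $\|u-\chi(X,Y)\|\le C\sqrt G$ on $[\gamma,T]$, and

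$$J(u)\le V(\gamma,X(\gamma))+C\sqrt G\le V(\gamma,x)+C\sqrt G,$$

which is (20).

Finally, strong convexity gives $\langle\nabla J(u),v-u\rangle\le-G-\frac\sigma2\|v-u\|^2$. With $s=\sigma/(2L)$, it follows that $\hat J(u+s(v-u))\le-sG$. Thus, the gaps satisfy $e_{j+1}\le e_j-e_j^2/C$, which implies that $e_j\le C/j$. $\blacksquare$

### B. LIPSCHITZ OPTIMAL FLOWS

Lipschitz dependence of the solution on the initial state is a common assumption in real-time predictive control [5], [6]. The following theorem shows that if it holds for every remaining horizon, then it excludes suboptimal normal extremals, even with state constraints.

**Theorem 6.** Assume $R(x,\cdot)$ is $\sigma$-strongly convex. Assume there exists $\Lambda\ge1$ such that any 2 optimal flows $y_1,y_2$ that start at a common time $\tau$ satisfy

$$\sup_{[\tau,T]}|y_1-y_2|\le\Lambda|y_1(\tau)-y_2(\tau)|.$$

Then, for every $u\in\mathcal S(\gamma,x)$ and $|\mu|\le M$,

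$$J(u)-V(\gamma,x)\le C_\Lambda G(u,\mu),\tag{22}$$

where $C_\Lambda$ depends only on $\ell,T,M,\sigma,\Lambda$.

*Proof.* Write $\varphi=\varphi_u$ and $G=G(u,\mu)$. For $s\in[\gamma,T]$, let $v_s$ be an optimal plan from $(s,\varphi(s))$, and let $y_s$ be its flow. Define

$$r(s)\triangleq\sup_{[s,T]}|y_s-\varphi|,\qquad b(s)\triangleq\int_s^T|v_s-u|^2\,{\rm d}\tau.$$

Strong convexity at the midpoint of $u$ and $v$ gives

$$H_\tau(v)-H_\tau(u)\ge\frac\sigma4|v-u|^2-2\Big[H_\tau(u)-\min_{\mathcal U}H_\tau\Big].$$

Restricting $u$ and $\mu$ to a tail leaves the adjoint unchanged and does not increase the residual. Thus, inequality (A2) in the appendix and Young's inequality imply that

$$E(s)+\frac\sigma8b(s)\le2G+Cr(s)^2,\tag{23}$$

where $E(s)\ge0$ is the tail gap from the proof of Theorem 1.

Let $\delta>0$ and $t\triangleq\min\{s+\delta,T\}$. On $[s,t]$, Gronwall's inequality gives $|y_s-\varphi|\le C\sqrt{\delta b(s)}$. On $[t,T]$, both $y_s$ and $y_t$ are optimal flows. Hence, $r(s)\le r(t)+C\Lambda\sqrt{\delta b(s)}$, and (23) yields

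$$r(s)^2\le2r(t)^2+C\Lambda^2\delta\,[G+r(s)^2].$$

Choose $\delta$ such that $C\Lambda^2\delta=1/2$. Then, $r(s)^2\le4r(t)^2+G$. Since $r(T)=0$, it follows that $r(\gamma)^2\le4^{\lceil T/\delta\rceil}G$. Substituting this into (23) with $s=\gamma$ gives (22). $\blacksquare$

## VIII. EXAMPLES

The first example shows that (C2) cannot be removed from Theorem 1.

**Example 1.** Let $\dot x=u$, $\mathcal U=[-1,1]$, $T=2$, $R=u^2$, $\mathcal C_{\rm s}=\mathbb R$, and $\mathcal C_{\rm b}=\{x:|x|\ge1\}$. Let $W$ be smooth, equal to $0$ for $x\le-1$, and equal to $-10$ for $x\ge1$.

For $\|a\|\le1$, a safe plan that ends on the right costs at most $-8+\sqrt2$, and one that ends on the left costs at least $-\sqrt2$. Each of these 2 classes defines a strictly convex problem. Thus, optimal plans are unique, and $\rho\ge1$ everywhere.

However, from $(0,0)$, the plan $u\equiv-1/2$ is a local minimizer with gap 10. Along its flow, $V$ jumps when the right target stops being reachable. $\blacktriangle$

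The second example shows that with a state constraint, (C1) cannot be replaced by uniqueness for the untilted cost near the flow.

**Example 2.** Let $\dot x=u$, $\mathcal U=[-10,10]$, $T=2$, $h_{\rm s}=h_{\rm b}=x$, and $R=\frac12u^2+x$. Write $s=\tau-1\in[-1,1]$, and define

$$S(s,x)\triangleq sx+\tfrac12s^3-\tfrac16(2s^2+4x)^{3/2},\qquad W(x)\triangleq S(1,x).$$

Safe flows that start in $[0,1]$ stay in $[0,21]$. The data are modified outside a neighborhood of this interval to satisfy Assumption 1.

Let $\pi\triangleq-\partial S/\partial x=\sqrt{2s^2+4x}-s$. Since $\partial S/\partial s+x=\frac12\pi^2$, every safe plan from $x\in[0,1]$ satisfies

$$J(u)=S(\gamma-1,x)+\frac12\int_\gamma^T[u-\pi(\tau-1,\varphi_u)]^2\,{\rm d}\tau.$$

For $x\ge0$, $\pi$ is positive except at $(s,x)=(0,0)$. Away from that point, ${\rm d}\pi/{\rm d}s=1$ along solutions to $\dot x=\pi$. Thus, from each $x\in[0,1]$ and each initial time, this equation has a unique forward solution, which is safe and satisfies $|\pi|<6$. Hence, the optimal plan is unique and $V=S$ is continuous for $x\in[0,1]$.

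Now consider $u=\max\{s,0\}$ from $(\gamma,x)=(0,0)$. Its flow is $\frac12\max\{s,0\}^2\in[0,\frac12]$. Let $\mu$ be Lebesgue measure on $\tau\in[0,1]$. Then, (5) gives $p=-\max\{s,0\}$, and thus $G(u,\mu)=0$. The plan is stationary by Lemma 2, but its gap is $(1+\sqrt2)^2/6>0$. $\blacktriangle$

## IX. CONCLUDING REMARKS

Under Assumption 1, a stationary safe plan can be suboptimal only if the optimal cost jumps along its predicted flow, or arbitrarily small tilts create ties on that flow. Conversely, each tie yields a suboptimal stationary plan after an arbitrarily small tilt. For $\epsilon$-clear plans, and under the stated constraint qualifications, this gives global performance bounds for iterative replanning and for safe optimal flow control.

The results have several limitations. Obstacle fields generally contain ties, and Theorems 1, 3, and 4 say nothing about plans that cross them. The algorithms do not compute the tie distance. Proposition 1 requires a control penalty, which the simulations in [1] do not use, so we make no claim about those particular runs. The constants can grow rapidly with the horizon. Finally, Theorem 4 concerns existing continuous-time solutions and does not address sampling. Open questions include how to detect online that a predicted flow is near a tie, and how to switch safely to the competing plan.

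## APPENDIX: PROOFS

*Proof of Lemma 2.* Let $v$ be safe, and write $\varphi=\varphi_u$, $y=\varphi_v$, and $\xi=y-\varphi$. Gronwall's inequality gives $|p|\le C$ and $\|\xi\|_\infty\le C\|v-u\|$. Since $\xi(\gamma)=0$, integrating $p^\top\dot\xi$ by parts and using (5) yields

$$\begin{aligned}J(v)-J(u)={}&W(y(T))-W(\varphi(T))-W'(\varphi(T))\xi(T)\\&+\mu_{\rm b}h_{\rm b}'(\varphi(T))\xi(T)+\int_{[\gamma,T]}h_{\rm s}'(\varphi)\xi\,{\rm d}\mu\\&+\int_\gamma^T\big[H(y,v,p)-H(\varphi,u,p)-\nabla_xH(\varphi,u,p)^\top\xi\big]{\rm d}\tau.\end{aligned}\tag{A1}$$

The first line on the right is at least $-\ell\|\xi\|_\infty^2$. Since $v$ is safe,

$$h_{\rm s}'(\varphi)\xi\ge h_{\rm s}(y)-h_{\rm s}(\varphi)-\ell|\xi|^2\ge-h_{\rm s}(\varphi)-\ell|\xi|^2,$$

and the same holds for $h_{\rm b}$ at time $T$. The last integrand in (A1) is at least $H_\tau(v)-H_\tau(u)-C|\xi|(|\xi|+|v-u|)$. Hence,

$$J(v)-J(u)\ge\int_\gamma^T[H_\tau(v)-H_\tau(u)]\,{\rm d}\tau-\int c_i(u)\,{\rm d}\mu-C\|\xi\|_\infty\big(\|\xi\|_\infty+\|v-u\|\big).\tag{A2}$$

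The right side is at least $-G(u,\mu)-K\|v-u\|^2$, where $K$ depends only on $\ell,T,M$. Thus, (4) implies that $P_K(u)\le G(u,\mu)$. $\blacksquare$

*Proof of Proposition 1.* Condition (C2) holds by assumption, so it suffices to show that $\inf_{\mathcal K}\rho>0$. Suppose not. Then, there exist $(\gamma_j,x_j)\to(\gamma,x)$ in $\mathcal K$, tilts $a_j\to0$, and distinct plans $u_j,v_j\in\mathcal O_{a_j}(\gamma_j,x_j)$. Extend each flow by its initial value to earlier times. We pass to subsequences as needed.

The costs $J(u_j)$ and $J(v_j)$ are within $D\|a_j\|$ of $V(\gamma_j,x_j)$, so they converge to $V(\gamma,x)$. Thus, $u_j$ and $v_j$ converge weakly to the optimal plan $u_*$, which is $0\in\mathcal H$ if $\gamma=T$. The flows converge uniformly, so the terms $\int u^\top Qu$ in the costs also converge. Hence, $u_j,v_j\to u_*$ in norm.

Let $\mu_j$ be a KKT multiplier of $u_j$ for $J_{a_j}$ with $|\mu_j|\le M$, and let $\mu$ be a weak-$*$ limit. The functions $i\mapsto c_i(u_j)$ and $i\mapsto\nabla c_i(u_j)\in\mathcal H$ are continuous and converge uniformly. Thus, $\mu$ is a KKT multiplier of $u_*$.

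Define $r_j\triangleq\|v_j-u_j\|$ and $w_j\triangleq(v_j-u_j)/r_j$, and let $w$ be a weak limit of $w_j$. Since $J_{a_j}(v_j)=J_{a_j}(u_j)$, the KKT conditions and Taylor's theorem imply that

$$0\ge\int c_i(v_j)\,{\rm d}\mu_j+\frac{r_j^2}2\mathcal L_{\mu_j}''(\tilde u_j)(w_j,w_j),\tag{A3}$$

where $\tilde u_j$ is on the segment from $u_j$ to $v_j$. Write

$$\mathcal L_{\mu_j}''(\tilde u_j)(w_j,w_j)=2\int w_j^\top Qw_j\,{\rm d}\tau+q_j.$$

The term $q_j$ depends on $w_j$ only through the first and second variations of the flow. These start from zero and satisfy

$$\dot\xi_1=F_x\xi_1+gw_j,\qquad\dot\xi_2=F_x\xi_2+F_{xx}(\xi_1,\xi_1)+2(g'\xi_1)w_j.$$

Since $\tilde u_j\to u_*$ in norm and $w_j\to w$ weakly, both variations converge uniformly. Hence,

$$q_j\to q_\infty\triangleq\mathcal L_\mu''(u_*)(w,w)-2\int w^\top Qw\,{\rm d}\tau.$$

Since $c_i(v_j)\ge0$, (A3) implies that $\int c_i(v_j)\,{\rm d}\mu_j=O(r_j^2)$ and

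$$2\limsup_{j\to\infty}\int w_j^\top Qw_j\,{\rm d}\tau+q_\infty\le0.\tag{A4}$$

Since $c_i(u_j)=0$ for $\mu_j$-almost all $i$, (3) gives

$$\int|\langle\nabla c_i(u_j),w_j\rangle|\,{\rm d}\mu_j\le\frac1{r_j}\int c_i(v_j)\,{\rm d}\mu_j+LMr_j\to0.$$

Thus, $\langle\nabla c_i(u_*),w\rangle=0$ for $\mu$-almost all $i$. Weak lower semicontinuity and (A4) give $\mathcal L_\mu''(u_*)(w,w)\le0$. If $\gamma<T$, then *(b)* implies that $w=0$. If $\gamma=T$, then $w=0$ because $w_j$ is supported on $[\gamma_j,T]$. In both cases, $q_\infty=0$, and (A4) contradicts $\|w_j\|=1$. $\blacksquare$

## REFERENCES

[1] A. Safari and J. B. Hoagg, "Predicted-flow control barrier functions for real-time safe optimal control," arXiv:2606.00297, 2026.

[2] A. Safari and J. B. Hoagg, "Predicted-flow control barrier functions for non-control-affine systems," arXiv:2609.13591, 2026.

[3] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, vol. 62, 2017.

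[4] D. Q. Mayne, J. B. Rawlings, C. V. Rao, and P. O. M. Scokaert, "Constrained model predictive control: Stability and optimality," *Automatica*, vol. 36, 2000.

[5] D. Liao-McPherson, M. M. Nicotra, and I. Kolmanovsky, "Time-distributed optimization for real-time model predictive control: Stability, robustness, and constraint satisfaction," *Automatica*, vol. 117, 2020.

[6] A. Zanelli, Q. Tran-Dinh, and M. Diehl, "A Lyapunov function for the combined system-optimizer dynamics in inexact model predictive control," *Automatica*, vol. 134, 2021.

[7] T. Westenbroek, M. Simchowitz, M. I. Jordan, and S. S. Sastry, "On the stability of nonlinear receding horizon control: A geometric perspective," arXiv:2103.15010, 2021.

[8] O. L. Mangasarian, "Sufficient conditions for the optimal control of nonlinear systems," *SIAM J. Control*, vol. 4, 1966.

[9] J. Bhandari and D. Russo, "Global optimality guarantees for policy gradient methods," arXiv:1906.01786, 2019.

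[10] J. Kim, Y. Ding, Y. Bi, and J. Lavaei, "The landscape of deterministic and stochastic optimal control problems: One-shot optimization versus dynamic programming," arXiv:2409.00655, 2024.

[11] C. I. Byrnes and H. Frankowska, "Unicité des solutions optimales et absence de chocs pour les équations d'Hamilton–Jacobi–Bellman et de Riccati," *C. R. Acad. Sci. Paris Sér. I*, vol. 315, 1992.

[12] N. Caroff and H. Frankowska, "Conjugate points and shocks in nonlinear optimal control," *Trans. Amer. Math. Soc.*, vol. 348, 1996.

[13] E. Asplund, "Čebyšev sets in Hilbert space," *Trans. Amer. Math. Soc.*, vol. 144, 1969.

[14] R. A. Poliquin and R. T. Rockafellar, "Tilt stability of a local minimum," *SIAM J. Optim.*, vol. 8, 1998.

[15] A. Auslender, R. Shefi, and M. Teboulle, "A moving balls approximation method for a class of smooth constrained minimization problems," *SIAM J. Optim.*, vol. 20, 2010.

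[16] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*. Springer, 2000.
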